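# P-split formulations beyond n splits: A hierarchy converging to the convex hull of nonlinear disjunctions at a near-optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $P$-split formulations of Kronqvist, Misener and Tsay form a hierarchy of relaxations of a disjunctive constraint in $n$ variables. The hierarchy starts at big-M and is known to reach the convex hull when the constraints are affine and the domain is a box. We continue it past $P=n$ by dividing univariate terms into convex summands. The resulting relaxations are nested without any additivity assumption on the bounds, and they converge to the convex hull for all convex separable constraints over any compact convex domain. The disjunction stays linear, and no perspective function is used. Over a polytope, the relative error is $O((n/P)^4)$, and it decays exponentially in $P/n$ for quadratic constraints. We also prove lower bounds for every formulation built from separable convex constraints, with arbitrary auxiliary variables. They show that the exponent 4 is optimal, that the quadratic case admits no better than exponential decay, and that strictly convex disjuncts admit an ideal formulation of this kind only if they are translates of one another.

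## 1 Introduction

A disjunctive constraint requires a point to lie in at least one of several convex sets. Its encoding as a mixed-integer program determines both the cost of each branch-and-bound node and the number of nodes. The big-M formulation is small, but its relaxation is often weak. The extended convex hull formulation [1, 4] has the strongest possible relaxation. For nonlinear constraints, however, it needs perspective functions, which are numerically delicate [16].

Kronqvist, Misener and Tsay [9, 10] introduced the $P$-split formulations as a compromise. They partition the variables of a separable constraint into $P$ groups, bound each partial sum by an auxiliary variable, and take the convex hull of the resulting linear disjunction. Their main theorem says that, with additive bounds, the relaxations form a hierarchy starting at big-M. For affine constraints over a box, the hierarchy ends at the convex hull when $P=n$. For nonlinear constraints it generally stops short of the hull, and no bound on the remaining gap is given.

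This paper shows that the gap can be closed by further splitting. A univariate convex function is itself a sum of convex functions in many ways, and linear constraints linking the summands carry information into the disjunction. We obtain three results.

- **Convergence (Theorem 1).** The hierarchy extends to all $P$ and converges to the convex hull without assuming affine constraints, a box, or additive bounds. Over a polytope, with $O(P)$ linking constraints per original constraint, the relative error is $O((n/P)^4)$. No smoothness is needed. For quadratic constraints the error is $O(2^{-P/(Cn)})$, where $C$ is an absolute constant.
- **Exactness (Theorem 2).** We determine when separable convex constraints can give an ideal formulation for strictly convex disjuncts.
- **Optimality (Theorem 3).** No formulation made of separable convex constraints improves the dependence on $P$, apart from a logarithmic factor in the general case and the constant in the exponent in the quadratic case. The dependence on $n$ is likewise optimal among formulations that split and link each variable separately.

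Related work includes linear outer approximations of separable functions [8] and of their perspectives [7, 12, 20]. Using $P/n$ tangents per variable gives error $O((n/P)^2)$ [14]. Shitov's extended formulations of size $O(k^{2/3})$ for $k$-gons [17] improve this to $O((n/P)^3)$, although their auxiliary variables do not come from splitting a constraint. Square-root size is known for special polygons [11, 17]. From these two papers we take the idea of letting well-separated arcs of a curve share auxiliary variables. Our quadratic case adapts the sawtooth construction of Yarotsky [22] and Beach, Hildebrand and Huchette [2]; logarithmic-size approximations go back to Ben-Tal and Nemirovski [3]. Keeping the bounds of an undivided sum was used by Tsay et al. [18]. Nguyen and Pulsipher [13] extend $P$-split formulations to infinite-dimensional problems.

Size lower bounds for linear formulations appear in [3, 5, 6, 15]. We adapt the counting arguments of Rothvoß [15] and Fiorini, Rothvoß and Tiwary [6], which rest on Yannakakis' factorization [21], and the face count of [3]. To apply them to nonlinear formulations, we show that separable convex constraints save at most a logarithmic factor when approximating a cone.

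Section 2 gives the background. Section 3 defines the formulations, and Section 4 proves convergence. Section 5 proves the lower bounds. Section 6 discusses computational aspects.

## 2 Background

We study the disjunction

$$
\bigvee_{l\in\mathcal D}\begin{bmatrix} g_k(x)\le b_k\quad \forall k\in\mathcal C_l\\ x\in\mathcal X\end{bmatrix}.\tag{1}
$$

The index sets $\mathcal C_l$ are disjoint, and $\mathcal C$ is their union.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^n$ is compact and convex, every disjunct is nonempty, and $g_k(x)=\sum_{i=1}^n h_{i,k}(x_i)$ with $h_{i,k}:\mathbb R\to\mathbb R$ convex.

Fix a box $\mathcal B=\prod_i[x_i^L,x_i^U]\supseteq\mathcal X$ with $x_i^L<x_i^U$. We measure errors relative to the nonlinearity of each constraint.

**Definition 1.** For a convex function $h$ on $[x^L,x^U]$, let

$$V(h)=(x^U-x^L)\big(h'_-(x^U)-h'_+(x^L)\big),$$

and put $V_k=\sum_iV(h_{i,k})$. For $\varepsilon\ge0$, let $\mathcal H(\varepsilon)$ be the set of pairs $(\sum_l\lambda_ly^l,\lambda)$ with

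$$\lambda\ge0,\qquad \sum_l\lambda_l=1,\qquad y^l\in\mathcal X,\qquad g_k(y^l)\le b_k+\varepsilon V_k\quad\forall l\in\mathcal D,\ k\in\mathcal C_l .$$

The set $\mathcal H=\mathcal H(0)$ is the relaxation of the convex hull formulation in $(x,\lambda)$-space. Its projection onto $x$ is the convex hull of (1). We call a formulation *ideal* if its relaxation projects onto $\mathcal H$. Affine constraints have $V_k=0$, so $\mathcal H(\varepsilon)$ does not relax them.

The result we extend is [10, Theorems 4 and 5, Corollary 3]. It has three parts:

1. The 1-split formulation is equivalent to big-M.
2. Dividing a group of variables does not weaken the relaxation if the bounds are *additive*, meaning that the minima and maxima over $\mathcal X$ of partial sums add over disjoint groups.
3. The $n$-split relaxation is the convex hull if all $h_{i,k}$ are affine and $\mathcal X$ is a box.

## 3 Formulations with more than n splits

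Write each constraint function on $\mathcal B$ as

$$g_k=\sum_{s=1}^Pf_{k,s},$$

where the *pieces* $f_{k,s}$ are continuous, convex and separable. In [10] the pieces are partial sums over disjoint groups of variables. We allow several pieces to depend on the same variable.

Each piece receives a variable $\alpha_{k,s}$. Its bounds $\underline\alpha_{k,s}$ and $\bar\alpha_{k,s}$ are the minimum and maximum of the piece over $\mathcal X$. A *linking constraint* is a linear inequality or equation in $\alpha$ that holds at $\alpha=(f_{k,s}(x))_{k,s}$ for every $x\in\mathcal X$. This includes the linking constraints of [10, Section 4.1]. It also includes their rule that proportional pieces share one variable, which is a linking equation.

Given linking constraints $A\alpha\le a$, the *$P$-split formulation* is

$$
\begin{aligned}
&\alpha=\sum_{l\in\mathcal D}\nu^l,\\
&\sum_{s=1}^P\nu^l_{k,s}\le b_k\lambda_l&&\forall l\in\mathcal D,\ k\in\mathcal C_l,\\
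&\underline\alpha\lambda_l\le\nu^l\le\bar\alpha\lambda_l,\qquad A\nu^l\le a\lambda_l&&\forall l\in\mathcal D,\\
&f_{k,s}(x)\le\alpha_{k,s}&&\forall k\in\mathcal C,\ s\le P,\\
&\sum_l\lambda_l=1,\qquad\lambda\in\{0,1\}^{|\mathcal D|},\qquad x\in\mathcal X .
\end{aligned}\tag{2}
$$

The fourth line is imposed as an equation when the piece is affine. We write $\mathcal R$ for the continuous relaxation of (2), projected onto $(x,\lambda)$. The $l$-th unit vector is $\mathbf e_l$.

**Proposition 1.** *A pair $(x,\mathbf e_l)$ lies in $\mathcal R$ if and only if $x$ lies in disjunct $l$. Moreover, $\mathcal H\subseteq\mathcal R$.*

*Proof.* If $\lambda=\mathbf e_l$, the bounds force $\alpha=\nu^l$. Hence $g_k(x)\le\sum_s\alpha_{k,s}\le b_k$ for $k\in\mathcal C_l$. Conversely, for $x$ in disjunct $l$, take $\alpha=\nu^l=(f_{k,s}(x))_{k,s}$. The inclusion follows because $\mathcal R$ is convex. ∎

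**Definition 2.** A *refinement* of a $P$-split formulation is a $(P+1)$-split formulation obtained by writing one piece of each constraint as a sum of two pieces. All old bounds and linking constraints are kept, with the variable of a divided piece replaced by the sum of the two new variables. Further linking constraints may be added.

**Lemma 1.** *A refinement does not enlarge $\mathcal R$.*

*Proof.* Take a relaxed solution of the refinement. Add the two new $\alpha$-variables of each constraint, and do the same in every $\nu^l$. The old bounds and linking constraints hold by Definition 2, and the other constraints follow by summation. If the divided piece is affine, both of its convex summands are affine, so its equation also holds. ∎

### Illustrative example

Consider the following disjunction over $\mathcal X=[0,1]^3$:

$$
\begin{bmatrix}h(x_1)-x_2\le0\\-x_3\le-1\end{bmatrix}\ \vee\ \big[x_1+x_2+x_3\le0\big].\tag{ex-1}
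$$

For $h(x)=x^2/2$, the convex hull satisfies $x_1^2\le2x_2x_3$. At $x_1=x_3=1/2$ it therefore requires $x_2\ge1/4$.

After sharing, the 3-split formulation of [10] has four variables, which represent $(x_1^2/2,x_1,x_2,x_3)$. The vectors $(0,1,0,1)$ and $(1/2,0,0,0)$ satisfy the first and second linear disjunct, respectively. Their average satisfies the global constraints at $x=(1/2,0,1/2)$. So the last level of the original hierarchy gives only $x_2\ge0$.

Dividing $x_1^2/2$ into the $J+2$ pieces of Lemma 4 below gives $x_2\ge1/4-4^{-J}/16$. Six pieces reduce the gap from $1/4$ to at most $2^{-12}$.

## 4 Convergence to the convex hull

We first treat a single univariate function and then assemble the hierarchy.

### 4.1 Splitting a univariate function

**Definition 3.** A *scheme* for a convex function $h$ on an interval consists of a decomposition $h=\sum_sf_s$ into continuous convex pieces, together with linear constraints on $(\xi,\beta)$ that hold at $(x,(f_s(x))_s)$ for every $x$ in the interval. Its *size* is the number of pieces plus the number of constraints. It has *error at most* $\varepsilon$ if every solution with $\xi$ in the interval satisfies

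$$\sum_s\beta_s\ge h(\xi)-\varepsilon V(h).$$

Schemes can be *combined*. Given $q$ schemes, write $h$ as a sum of $q$ copies of $h/q$, apply one scheme to each copy, and require the $q$ subtotals of $\beta$ to be equal. Every lower bound on $\sum_s\beta_s$ implied by one of the schemes then holds in the combination. The size is at most twice the sum of the sizes.

If $V(h)=0$, one piece and one constraint give error zero. Otherwise we may change the variable affinely, scale $h$, and add an affine function to one piece. We can therefore assume that the interval is $[0,1]$ and that

$$h(0)=0,\qquad h'_+(0)=0,\qquad h'_-(1)=1.$$

The graph of $h'$, with its jumps filled in, is a monotone curve from $(0,0)$ to $(1,1)$. Parametrize it as $(\tau(\theta),p(\theta))$, where $\theta=\tau+p\in[0,2]$. Both coordinates are continuous and nondecreasing. For a closed interval $E\subseteq[0,2]$, define its width, mass, piece and center by

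$$
w_E=\int_Ed\tau,\qquad m_E=\int_Edp,\qquad f_E(x)=\int_E(x-\tau)_+\,dp,\qquad c_E=\frac1{m_E}\int_E\tau\,dp .
$$

The center is defined only when $m_E>0$.

The functions $h$ and $f_{[0,2]}$ vanish at $0$ and have the same derivative almost everywhere, so they are equal. Every partition of $[0,2]$ into intervals thus splits $h$ into convex pieces. We also use the affine minorants

$$T_\theta(x)=\int_0^\theta(x-\tau)\,dp\le h(x).$$

If $E$ has left endpoint $\theta$ and $x\in\tau(E)$, then

$$h(x)-T_\theta(x)=f_E(x)\le w_Em_E.\tag{3}$$

The next lemma allows us to check a linking constraint as if the mass of each interval were located at its center.

**Lemma 2.** *Let $E_1,\dots,E_r$ have positive masses and disjoint interiors. Let $\ell$ be affine and $\gamma_1,\dots,\gamma_r\in\mathbb R$. If*

$$\psi(x)=\ell(x)+\sum_j\gamma_j(x-c_{E_j})_+$$

*is nonnegative on $[0,1]$, then so is $\ell+\sum_j\gamma_jf_{E_j}/m_{E_j}$.*

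*Proof.* Outside the interior of $\tau(E_j)$ we have $f_{E_j}(x)/m_{E_j}=(x-c_{E_j})_+$. It remains to consider $x$ in the interior of $I=\tau(E_j)$ for some $j$. On $I$, all other terms agree in the two expressions and are affine.

The convex function $f_{E_j}/m_{E_j}$ is at least $(\cdot-c_{E_j})_+$ by Jensen's inequality, and the two agree at the endpoints of $I$. It therefore lies between $(\cdot-c_{E_j})_+$ and the chord of that function over $I$. Hence the value in question is a convex combination of $\psi(x)$ and the value at $x$ of the chord of $\psi$ over $I$. Both are nonnegative. ∎

**Lemma 3.** *For every integer $K\ge1$, the function $h$ has a scheme of size $O(K)$ and error at most $K^{-4}$. The implied constant is absolute.*

*Proof.* We divide $[0,2]$ into *cells* $e$ with $w_em_e\le K^{-4}$. By (3), it then suffices to derive

$$\sum_s\beta_s\ge T_\theta(\xi)\tag{4}$$

for the left endpoint $\theta$ of every cell. There may be on the order of $K^2$ cells, so most pieces will be sums over many cells.

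*Step 1: blocks and cells.* Let $\Phi(E)=w_Em_E\max(w_E,m_E)^2$. While the remaining part of $[0,2]$ has $\Phi\ge K^{-4}$, cut off an initial interval with $\Phi=K^{-4}$ and call it a *block*. Every block has $\max(w,m)\ge1/K$, so the process stops. The remainder has $wm\le\sqrt\Phi<K^{-2}$.

An interval with $w,m>0$ can be cut into $R$ parts, each satisfying $w'/w+m'/m=2/R$. Each part then has $w'm'\le wm/R^2$. Cut the remainder into $K$ cells in this way. If it has $wm=0$, leave it as one cell.

For a block, let $R$ be the power of two with $1/R<\max(w,m)\le2/R$. Then $2\le R\le2K$. The *class* of the block records $R$ and whether $w\ge m$. Widths and masses each sum to at most one, so a class has fewer than $R$ blocks. Each of them satisfies

$$wm<R^2K^{-4},\qquad\min(w,m)\ge R^3K^{-4}/8 .$$

By the first inequality, we can cut the block into $R$ cells. The two inequalities also show that any blocks $B,B',B''$ of one class satisfy

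$$w_{B'}m_{B''}>R^2K^{-4}/8>w_Bm_B/8.\tag{5}$$

*Step 2: neighboring intervals.* Number the blocks of a class $B_1,B_2,\dots$ from left to right. Call $B_j$ *inner* if its class has at least five blocks on each side of it. The remainder and the blocks that are not inner contain $O(K)$ cells in total. For those cells we impose (4) directly, in a scheme with the single piece $h$.

For an inner block $B_j$, let $E_j^+$ run from the right end of $B_j$ to the right end of $B_{j+5}$. Let $E_j^-$ run from the left end of $B_{j-5}$ to the left end of $B_j$. For any $z\in\tau(B_j)$, inequality (5) gives

$$
m_{E_j^+}(c_{E_j^+}-z)=\int_{E_j^+}(\tau-z)\,dp\ \ge\sum_{1\le a<b\le5}w_{B_{j+a}}m_{B_{j+b}}>w_{B_j}m_{B_j},\tag{6}
$$

because the sum has ten terms. Symmetrically, $m_{E_j^-}(z-c_{E_j^-})>w_{B_j}m_{B_j}$.

*Step 3: the pieces and their constraints.* Fix a class and a residue modulo 11. Call the inner blocks whose index has this residue *active*. For active blocks, the intervals $E_j^-\cup B_j\cup E_j^+$ have disjoint interiors. We build one scheme that gives (4) for all cells of active blocks.

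Let $U_j^-$ and $U_j^+$ be the first and last cells of positive mass in an active block $B_j$. Its other cells of positive mass are *movable*. The *pivots* are the intervals $U_j^\pm$ and $E_j^\pm$, together with the maximal intervals of positive mass outside all the sets $E_j^-\cup B_j\cup E_j^+$. For $r=1,\dots,R$, let $G_r$ be the set of movable cells that occupy position $r$ in their block.

The pieces are $f_E$ for each pivot $E$, and $\sum_{e\in G_r}f_e$ for each $r$. They sum to $h$. Denote their variables by $\beta_E$ and $\beta_r$. For every pivot we impose the valid constraints

$$\beta_E\ge0,\qquad\beta_E\ge m_E(\xi-c_E).\tag{7}$$

Choose a sign. For a movable cell $e\subset B_j$, write $U(e)=U_j^\pm$ and $E(e)=E_j^\pm$ according to that sign, and put

$$\kappa_e=\frac{c_{U(e)}-c_e}{c_{E(e)}-c_{U(e)}}\ge0 .$$

The denominator is nonzero by (6) and its mirror image. By definition,

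$$c_e=(1+\kappa_e)c_{U(e)}-\kappa_ec_{E(e)}.\tag{8}$$

Convexity of $c\mapsto(x-c)_+$ gives

$$(x-c_e)_+\ge(1+\kappa_e)(x-c_{U(e)})_+-\kappa_e(x-c_{E(e)})_+ .$$

By Lemma 2, the constraint

$$
\beta_r\ge\sum_{e\in G_r}m_e\left[(1+\kappa_e)\frac{\beta_{U(e)}}{m_{U(e)}}-\kappa_e\frac{\beta_{E(e)}}{m_{E(e)}}\right]\tag{9}
$$

is valid. We impose it for each $r$ and each sign. The scheme has size $O(R)$.

*Step 4: deriving (4).* Let $\theta$ be the left endpoint of the cell in position $\rho$ of an active block. Apply (9) with the minus sign for $r<\rho$ and with the plus sign for $r\ge\rho$. Collecting terms gives

$$\sum_s\beta_s\ge\sum_{E\text{ pivot}}\omega_E\frac{\beta_E}{m_E},$$

where $\omega_E$ is $m_E$ plus the contributions from (9). Only the pivots $E_j^\pm$ receive negative contributions. Their total magnitude at such a pivot is at most

$$\sum_{e\subset B_j\text{ movable}}m_e\kappa_e\le\frac{m_{B_j}w_{B_j}}{|c_{E_j^\pm}-c_{U_j^\pm}|}<m_{E_j^\pm},$$

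by (6) and its mirror image. Thus every $\omega_E$ is nonnegative.

Now use the second inequality in (7) for pivots to the left of $\theta$, and the first for the others. We obtain

$$\sum_s\beta_s\ge\sum_{E\text{ pivot left of }\theta}\omega_E(\xi-c_E).$$

With our choice of signs, each movable cell $e$ lies on the same side of $\theta$ as both $U(e)$ and $E(e)$. A movable cell on the right therefore contributes nothing to this sum. By (8), one on the left contributes exactly $m_e(\xi-c_e)$. The sum is thus $\int_0^\theta(\xi-\tau)\,dp=T_\theta(\xi)$.

Finally, combine all the schemes. Apart from the scheme in Step 2, there are at most 22 for each power of two $R\le2K$, each of size $O(R)$. The total size is $O(K)$. ∎

### 4.2 Special case: quadratic functions

For quadratics, the sawtooth functions of [2, 22] can be expressed through a splitting.

**Lemma 4.** *For every integer $J\ge1$, a convex quadratic function has a scheme with $J+2$ pieces, size $O(J)$, and error at most $4^{-J}/8$.*

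*Proof.* After normalization, $h(x)=x^2/2$ and $\tau=p$. Let $K=2^J$, and cut the curve where $\tau$ is an odd multiple of $1/(2K)$. The interior cells have mass $1/K$ and centers $1/K,\dots,(K-1)/K$.

For $j=1,\dots,J$, let piece $j$ be the sum over the interior cells whose center is an odd multiple of $2^{-j}$. The two end cells give pieces $0$ and $J+1$. Use the abbreviations

$$\zeta_0=\xi,\qquad\zeta_j=2^j\xi-2^{j+1}K\Big(\beta_j-\sum_{i=1}^{j-1}\beta_i\Big).$$

We impose

$$
\beta_0\ge\frac{\xi}{2K}-\frac1{8K^2},\qquad\beta_{J+1}\ge0,\qquad0\le\zeta_j\le2\min(\zeta_{j-1},1-\zeta_{j-1})\quad(1\le j\le J).
$$

The first two constraints are instances of (7). If the mass of each cell is placed at its center, then $\zeta_j$ becomes the $j$-th iterate of $x\mapsto2\min(x,1-x)$, as one sees by comparing slopes. Hence the other constraints are valid by Lemma 2.

Let $Q(z)=z-z^2$. Every solution satisfies

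$$Q(\zeta_{j-1})\ge Q(\zeta_j/2)=\tfrac14\big(\zeta_j+Q(\zeta_j)\big),\qquad Q(\zeta_J)\ge0.$$

It follows that $\xi-\xi^2\ge\sum_{j=1}^J4^{-j}\zeta_j$. Substituting the definition of $\zeta_j$ gives

$$\xi^2\le\xi-\sum_{j=1}^J4^{-j}\zeta_j=\frac\xi K+2\sum_{j=1}^J\beta_j .$$

Adding the bounds on the two end pieces yields $\sum_{j=0}^{J+1}\beta_j\ge\xi^2/2-1/(8K^2)$. ∎

### 4.3 Properties of the hierarchy

Fix any chain of partitions of the variables into $1,2,\dots,n$ groups, each obtained from the previous one by dividing a group. Let $q$ be the number of inequalities describing $\mathcal X$ if it is a polytope, and let $q=0$ otherwise.

**Theorem 1.** *There is an absolute constant $C$ such that every disjunction satisfying Assumption 1 has a sequence of $P$-split formulations, $P=1,2,\dots$, with the following properties. Each formulation refines the previous one and has $O(|\mathcal C|P+q)$ linking constraints. With $\mathcal R_P$ denoting the relaxations:*

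1. *For $P\le n$, the formulation is that of [10] for the given partition, with additional linking constraints if $P>1$. In particular, the sequence starts at the big-M equivalent.*
2. *$\mathcal R_1\supseteq\mathcal R_2\supseteq\cdots$ and $\bigcap_P\mathcal R_P=\mathcal H$.*
3. *If $\mathcal X$ is a polytope and $P\ge2n$, then*
$$\mathcal H\subseteq\mathcal R_P\subseteq\mathcal H\big(C(n/P)^4\big).$$
4. *If, in addition, every $h_{i,k}$ is a polynomial of degree at most two, then*
$$\mathcal R_P\subseteq\mathcal H\big(C\,2^{-P/(Cn)}\big).$$

*Proof.* *Construction.* Up to $P=n$, follow the given partitions. Keep the old bounds as in Definition 2, and link proportional pieces by equations.

In the next $n$ refinements, write $h_{i,k}(x_i)=x_i+\tilde h_{i,k}(x_i)$. Note that $V(\tilde h_{i,k})=V(h_{i,k})$. Equate the variables of the pieces $x_i$ over all $k$, and call their common value $\xi_i$. From now on, $\sigma_{i,k}$ denotes the sum of the variables of all pieces that descend from $\tilde h_{i,k}$.

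At $P=2n$, require $\sigma_{i,k}$ to be at least the right tangent of $\tilde h_{i,k}$ at $x_i^L$, evaluated at $\xi_i$. If $\mathcal X$ is a polytope, also impose its inequalities on $\xi$. Otherwise write $\mathcal X$ as a countable intersection of closed half-spaces, and impose one more of them on $\xi$ at each level $P\ge2n$. This completes stage 0.

Choose an absolute integer $c\ge1$ such that the schemes of Lemma 3 with $K=2^j$, and of Lemma 4 with $J=2^j$, have size at most $c2^j$. We use Lemma 4 in the setting of part 4, and Lemma 3 otherwise. By adding zero pieces, we may assume that each scheme has exactly $c2^j$ pieces.

At the start of stage $j\ge1$, each pair $(i,k)$ has a reserved piece $2^{1-j}\tilde h_{i,k}$. Divide it into two equal halves and reserve one. Divide the other, one piece at a time, into the pieces of the scheme for $\tilde h_{i,k}$, scaled by $2^{-j}$. Then impose the constraints of the scheme with $\xi=\xi_i$ and $\beta=2^j\alpha$, together with the valid equation $\sum_s\beta_s=\sigma_{i,k}$.

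Stage $j$ takes $cn2^j$ refinements, so it ends at level

$$P_j=2n+cn(2^{j+1}-2)\le cn2^{j+1}.$$

Each refinement contributes $O(|\mathcal C|)$ inherited bounds and proportionality equations. Stage $j$ contributes a further $O(|\mathcal C|n2^j)$ constraints. Together with the constraints describing $\mathcal X$, this gives the stated count. Part 1 holds by construction, and Lemma 1 shows that the relaxations are nested.

*Error.* After stage $j\ge0$, the bounds and linking constraints imply $\xi\in\mathcal B$ and

$$\sum_s\alpha_{k,s}=\sum_i(\xi_i+\sigma_{i,k})\ge g_k(\xi)-\varepsilon_jV_k\qquad\forall k\in\mathcal C,\tag{10}$$

with $\varepsilon_j\le16^{-j}$. In the setting of part 4, we also have $\varepsilon_j\le4\cdot4^{-2^j}$.

Let $P_j\le P<P_{j+1}$ and $(x,\lambda)\in\mathcal R_P$. If $\lambda_l>0$, the vector $\nu^l/\lambda_l$ satisfies the bounds and linking constraints. Let $y^l$ be its $\xi$-part. By (10) and the second line of (2),

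$$g_k(y^l)\le b_k+\varepsilon_jV_k\qquad\forall k\in\mathcal C_l.$$

If $\lambda_l=0$, then $\nu^l=0$, and we take any $y^l$ in disjunct $l$. The pieces $x_i$ are affine, so $x=\sum_l\lambda_ly^l$.

When $\mathcal X$ is a polytope, every $y^l$ lies in $\mathcal X$, and hence $(x,\lambda)\in\mathcal H(\varepsilon_j)$. Since $2^j>P/(4cn)$, parts 3 and 4 follow with $C=(4c)^4$.

For general $\mathcal X$, let $(x,\lambda)$ lie in every $\mathcal R_P$. The corresponding points $y^l$ lie in $\mathcal B$, so they converge along a subsequence of levels. Each limit satisfies the constraints of its disjunct and all the half-space constraints describing $\mathcal X$. Thus $(x,\lambda)\in\mathcal H$. Proposition 1 gives the reverse inclusion. ∎

Under a Slater condition on the nonlinear constraints, the same rates hold for the distance to the hull.

**Corollary 1.** *Let $\mathcal X$ be a polytope and $\gamma>0$. Suppose that, for each $l$, some $z^l\in\mathcal X$ satisfies $g_k(z^l)\le b_k-\gamma V_k$ for all $k\in\mathcal C_l$. Let $P\ge2n$, and let $\varepsilon$ be the bound in part 3 or 4 of Theorem 1. Then, for any norm and any $(x,\lambda)\in\mathcal R_P$, there is $(x',\lambda)\in\mathcal H$ with*

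$$\|x-x'\|\le\varepsilon\operatorname{diam}(\mathcal X)/\gamma .$$

*Proof.* Replace each $y^l$ in Definition 1 by $(\gamma y^l+\varepsilon z^l)/(\gamma+\varepsilon)$. By convexity, this point lies in disjunct $l$. It is within the stated distance of $y^l$. ∎

*Remark 1.* If $\mathcal X$ is described by separable convex constraints, we may copy them into each disjunct and use $\mathcal B$ as the domain. The rates then apply to these constraints as well.

## 5 Limits of formulations without perspectives

We now ask whether other pieces, other linking constraints, or a different lifting could do better. The following class covers all of these options.

**Definition 4.** A *separable formulation of size $N$* represents a set as an affine image of a set $W$. Here $W$ is defined by any number of linear equations and by at most $N$ constraints $\pi_j(w)\in G_j$. Each $\pi_j$ is an affine map to $\mathbb R^2$, and each $G_j\subseteq\mathbb R^2$ is convex.

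A linear inequality is one such constraint. A separable convex inequality with $r$ nonlinear terms needs $r+1$, after introducing epigraph variables. In particular, every $P$-split relaxation over a polytope has a separable formulation. We place no restriction on the number of variables, the coefficients, or the univariate functions.

### 5.1 Exact formulations

Theorem 6 of [10] concerns the failure of the original $P$-split formulations to give the hull for strictly convex constraints. The next theorem is a counterpart in $(x,\lambda)$-space for all separable formulations. Its "if" direction is known; see [19].

**Theorem 2.** *Let $n\ge2$ and let $\mathcal X$ be a polytope. Suppose every nonzero linear function has a unique maximizer over each disjunct. Then $\mathcal H$ has a separable formulation if and only if the disjuncts are translates of one another.*

*Proof.* If the disjuncts are $F+t^l$, with $F$ one of them, then $\mathcal H$ is described by $x-\sum_l\lambda_lt^l\in F$ with $\lambda$ in the simplex. This is a separable formulation.

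Conversely, let $\mathcal H$ be the image of $W$ as in Definition 4. For a convex set $S$ and $z\in S$, consider the subspace

$$D_S(z)=\{d:\ z\pm td\in S\text{ for some }t>0\}.$$

For a planar convex set, this is $\{0\}$, the plane, or the direction of a boundary segment. There are only countably many such directions. The space $D_W(w)$ is determined by the linear equations and the spaces $D_{G_j}(\pi_j(w))$. It therefore takes only countably many values.

Fix two disjuncts, numbered 1 and 2. For a unit vector $c$, let $y^1(c)$ and $y^2(c)$ maximize $c^\top x$ over them. The segment joining $(y^1(c),\mathbf e_1)$ and $(y^2(c),\mathbf e_2)$ is a face of $\mathcal H$. Indeed, within the face $\lambda_1+\lambda_2=1$, it is the set where the valid inequality

$$c^\top x\le\lambda_1c^\top y^1(c)+\lambda_2c^\top y^2(c)$$

is tight.

The preimage of this segment is a face of $W$. At a relative interior point $w$ of that face, its direction space equals $D_W(w)$. This space maps onto the line spanned by $(y^1(c)-y^2(c),\mathbf e_1-\mathbf e_2)$. Hence $y^1(c)-y^2(c)$ takes countably many values.

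Unique maximizers depend continuously on $c$, and the unit sphere is connected. So $y^1(c)-y^2(c)$ is constant. The support functions of the two disjuncts then differ by a linear function, which means that the disjuncts are translates. ∎

### 5.2 Approximate formulations

Call a convex function $h:\mathbb R\to\mathbb R$ *admissible* if $h(0)=0$ and its slopes on $[0,1]$ lie in $[0,1]$. For each $a\in[0,1]$, fix a supporting line $s_ax-u_a$ at $a$ with $s_a\in[0,1]$. Then $u_a\in[0,1]$ as well. Define

$$
S_h=\operatorname{conv}\big(\{0\}\cup\{(a,h(a),1):a\in[0,1]\}\big),\qquad
\varphi(v)=\sup_{a\in[0,1]}(s_av_1-u_av_3-v_2).
$$

The function $\varphi$ is the largest violation of a perspective cut. It is sublinear, satisfies $\varphi(v)\le\|v\|_1$, and is nonpositive on the convex hull of (ex-1). For a positive integer $M$, write $a_j=j/M$ and $v^j=(a_j,h(a_j),1)$ for $j=1,\dots,M$.

The first lemma turns a separable formulation into a linear one by enlarging it about a point close to the apex of $S_h$.

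**Lemma 5.** *Let $Z\supseteq S_h$ have a separable formulation of size $N$, and suppose $\varphi\le\varepsilon$ on $Z$. Let $\Gamma\ge2$ and $0<\delta\le1/2$. Then some polyhedron with at most*

$$8N\lceil\log_\Gamma(2M/\delta)\rceil$$

*inequalities has an affine image that contains $v^1,\dots,v^M$ and on which $\varphi\le\Gamma(\varepsilon+3\delta)$.*

*Proof.* Choose preimages $w^0,w^1,\dots,w^M\in W$ of $0,v^1,\dots,v^M$. Put

$$\eta=\delta/M,\qquad w^*=(1-\delta)w^0+\eta\sum_{j=1}^Mw^j.$$

For one of the $N$ constraints, with map $\pi$, let

$$G=\operatorname{conv}\{\pi(w^0),\dots,\pi(w^M)\}-\pi(w^*).$$

All weights in $w^*$ are at least $\eta$, so $-\eta G\subseteq G$. We claim that some polyhedron $Q$ with at most $8\lceil\log_\Gamma(2/\eta)\rceil$ inequalities satisfies $G\subseteq Q\subseteq\Gamma G$.

If $G$ is a point or a segment, take $Q=G$. Otherwise choose as a basis two points of $G$ whose determinant has the largest absolute value. By Cramer's rule, $G\subseteq[-1,1]^2$ in these coordinates. Also, $G$ contains $\mathbf e_i$ and $-\eta\mathbf e_i$ for $i=1,2$. Its support function $\chi$ therefore takes values in $[\eta,2]$ on the boundary of the square $[-1,1]^2$.

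On each side of the square, and for each $i=1,\dots,\lceil\log_\Gamma(2/\eta)\rceil$, the set $\{\chi\le\Gamma^i\eta\}$ is a closed segment or is empty. Define $Q$ by the inequalities $c^\top z\le\chi(c)$, where $c$ ranges over the endpoints of these segments. Clearly $G\subseteq Q$.

Any $c$ on the boundary of the square satisfies $\Gamma^{i-1}\eta\le\chi(c)\le\Gamma^i\eta$ for some such $i$. It is a convex combination of the two corresponding endpoints, so $c^\top z\le\Gamma^i\eta\le\Gamma\chi(c)$ on $Q$. This proves the claim.

Keep the linear equations of $W$, and replace each of its $N$ constraints by $\pi(w)-\pi(w^*)\in Q$. The resulting polyhedron contains $w^1,\dots,w^M$. If $w$ lies in it, then $w'=w^*+(w-w^*)/\Gamma$ lies in $W$. The images of these points satisfy $v=\Gamma v'-(\Gamma-1)v^*$, and $\|v^*\|_1\le3\delta$. Sublinearity gives $\varphi(v)\le\Gamma(\varepsilon+3\delta)$. ∎

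Next we construct one function that is hard to approximate at every scale.

**Lemma 6.** *There is an admissible function $h^*$ with the following property. For an integer $t\ge2$, let $M=2^t$ and $\epsilon_t=1/(4t^2M^2)$. Suppose a polyhedron with $L$ inequalities has an affine image that contains $v^1,\dots,v^M$ and on which $\varphi\le\epsilon_t$. Then*

$$(L+4)^2\ge M/(18t).$$

*Proof.* On $[0,1]$ we take $h^*=\sum_{t\ge2}t^{-2}h_t$, and we extend it affinely to $\mathbb R$. With $M=2^t$, the function $h_t$ interpolates linearly the values

$$h_t(j/M)=\frac{j^2+\sigma_j}{2M^2},\qquad j=0,\dots,M.$$

Here $\sigma_j=0$ for even $j$, and the bits $\sigma_j\in\{0,1\}$ for odd $j$ are chosen below, separately for each $t$. For any choice, the second differences are nonnegative and the slopes lie in $[0,1]$. Since $\sum_{t\ge2}t^{-2}<1$, the sum is admissible.

For $t'>t$ we have $h_{t'}(a_j)=a_j^2/2$. So $y=(h^*(a_j))_{j=1}^M$ depends only on the bits of levels up to $t$. Once the earlier levels are fixed, there are $2^{M/2}$ candidates for $y$. Any two of them differ by $2\epsilon_t$ in some coordinate.

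For a candidate $y$, let $r(y)$ be the least $r$ for which there are $s_j,u_j\in[0,1]$ and $A_i,B_j\in\mathbb R^r_{\ge0}$ with

$$
s_ja_j-u_j=y_j,\qquad y_i-s_ja_i+u_j+\epsilon_t=A_i^\top B_j\qquad\forall i,j.\tag{11}
$$

The supporting lines of any completion of the construction make this matrix nonnegative, so $r(y)\le M$. Choose the bits of level $t$ to maximize $r(y)$, and let $r$ be the maximum.

To bound $r$ from below, fix a representation (11) in $\mathbb R^r$ for every candidate. The matrix entries are at most 2. By rescaling each coordinate, and zeroing unused ones, we may assume $\|A_i\|_\infty\le1$ and $\|B_j\|_\infty\le2$. Put

$$p_i=(A_i,\ a_i,\ -1,\ -y_i-\epsilon_t),\qquad q_j=(B_j,\ s_j,\ u_j,\ 1).$$

Then $p_i^\top q_j=0$, $\|p_i\|_\infty\le1$ and $\|q_j\|_\infty\le2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{r+3}$ onto the span of the $q_j$. Its entries lie in $[-1,1]$.

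Take distinct candidates $y$ and $\tilde y$, named so that $y_j-\tilde y_j=2\epsilon_t$ for some $j$. Since $\tilde A_j^\top B_j\ge0$,

$$
\epsilon_t\le\tilde p_j^\top q_j=\tilde p_j^\top(\Pi-\tilde\Pi)q_j\le2(r+3)^2\,\|\Pi-\tilde\Pi\|_{\max}.
$$

We have $r+3\le2M$ and $t\le M/2$. Hence the two projections differ by at least $1/(8M^6)$ in some entry. Cover $[-1,1]$ by at most $M^9$ half-open intervals of that length. Distinct candidates give distinct patterns of intervals, so

$$2^{M/2}\le M^{9(r+3)^2},\qquad\text{that is,}\qquad(r+3)^2\ge M/(18t).$$

Finally, consider a polyhedron as in the statement. Each affine function $\epsilon_t-s_{a_j}v_1+u_{a_j}v_3+v_2$ is nonnegative on its image. By Farkas' lemma, it is a nonnegative combination of the $L$ slacks and the constant 1. Evaluating at preimages of $v^1,\dots,v^M$ gives (11) in dimension $L+1$. Thus $r\le L+1$. ∎

For $N\ge2$ and a sufficiently small absolute constant $c_0>0$, define $\Delta_h(N)\le1$ by

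$$
\Delta_h(N)=\begin{cases}c_0N^{-4}(\log N)^{-8}&\text{if }h=h^*,\\[2pt]2^{-129N}&\text{if }h(x)=x^2/2.\end{cases}
$$

**Proposition 2.** *Let $h$ be one of these two functions. Every set $Z\supseteq S_h$ with a separable formulation of size $N\ge2$ contains a point $v$ with $\varphi(v)>\Delta_h(N)$.*

*Proof.* First let $h=h^*$, and suppose $\varphi\le\epsilon_t/4$ on $Z$. Apply Lemma 5 with $M=2^t$, $\Gamma=2$ and $\delta=\epsilon_t/12$. It gives a polyhedron as in Lemma 6 with $L=O(Nt)$. Therefore $2^t\le C_1N^2t^3$ for an absolute constant $C_1$.

The least $t\ge2$ violating this inequality satisfies $t=O(\log N)$ and $2^t=O(N^2\log^3N)$. For that $t$, some point of $Z$ has

$$\varphi>\epsilon_t/4=\Omega\big(N^{-4}(\log N)^{-8}\big).$$

Now let $h(x)=x^2/2$ and $M=2^{40N+2}$, and suppose $\varphi\le1/(8M^3)$ on $Z$. Apply Lemma 5 with $\Gamma=M$ and $\delta=1/(24M^3)$. We obtain a polyhedron with at most $40N$ inequalities, whose image $Z'$ satisfies $\varphi\le1/(4M^2)$. On $[1/M,1]$, put

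$$\psi(x)=\min\{y:(x,y,1)\in Z'\}.$$

The slice of the polyhedron with $v_3=1$ has at most $2^{40N}$ nonempty faces, so $\psi$ has at most $2^{40N}$ linear pieces. Moreover,

$$a_j^2/2-1/(4M^2)\le\psi(a_j)\le a_j^2/2 .$$

The second differences of $\psi$ on the grid are thus positive, and no linear piece contains three grid points. This gives $M\le2^{40N+1}$, a contradiction. Since $1/(8M^3)\ge2^{-129N}$, the claim follows. ∎

Call a $P$-split formulation *variable-wise* if each piece is assigned to one variable and depends only on it, and each linking constraint involves the pieces of only one variable.

**Theorem 3.** *Let $h=h^*$ or $h(x)=x^2/2$.*

1. *Every set that contains both disjuncts of (ex-1) and has a separable formulation of size $N\ge2$ contains a point at $\ell_1$-distance greater than $\Delta_h(N)$ from their convex hull.*
2. *For $n\ge2$, consider the disjunction*
$$
\Big[\sum_{i=1}^{n-1}h(x_i)+(n-1)(2-4x_n)\le0\Big]\ \vee\ \Big[\sum_{i=1}^nx_i\le0\Big]
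$$
*over $\mathcal X=\mathcal B=[0,1]^n$. If a variable-wise $P$-split formulation with $L$ linking constraints satisfies $\mathcal R\subseteq\mathcal H(\varepsilon)$, then*
$$\varepsilon\ge\tfrac12\,\Delta_h\big(\lceil C'(P+L)/n\rceil\big),$$
*where $C'$ is an absolute constant.*

*Proof.* In part 1, the set is convex and hence contains $S_h$. Take $v$ from Proposition 2. Every $y$ in the convex hull satisfies

$$\Delta_h(N)<\varphi(v)\le\varphi(y)+\|v-y\|_1\le\|v-y\|_1.$$

For part 2, write $m=n-1$. Moving constants between the pieces of a constraint does not change $\mathcal R$. We may therefore assume that the pieces of constraint $k$ assigned to $x_i$ sum to $h_{i,k}$. For fixed $\lambda$, different variables interact only through the two inequalities in the second line of (2). Let $\mu_i$ and $\mu_i'$ be the contributions of variable $i$ to their left-hand sides.

For $i\le m$, let $Z_i$ be the set of triples $(x_i,\mu_i,\lambda_1)$ allowed by the remaining relaxed constraints of variable $i$, together with $\mu_i'=0$. This convex set contains $(0,0,0)$ and every $(a,h(a),1)$ with $a\in[0,1]$, so it contains $S_h$.

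The sets $Z_i$ have separable formulations of total size $O(P+L)$. Note that $P\ge n$. For a suitable $C'\ge2$, at least half of them therefore have size at most $N=\lceil C'(P+L)/n\rceil$. Put $\Delta=\Delta_h(N)$.

For each such $i$, Proposition 2 gives $v\in Z_i$ and $a\in[0,1]$ with $s_av_1-u_av_3-v_2>\Delta$. The point

$$\tfrac12\big(v+(1-v_3)(a,h(a),1)\big)$$

lies in $Z_i$, has third coordinate $1/2$, and violates the same cut by more than $\Delta/2$. Moving it toward $\frac12(a,h(a),1)$ makes the violation exactly $\Delta/2$. For the other $i\le m$, take the point $(0,0,1/2)$ and $a=0$. We now have points $(x_i,\mu_i,1/2)\in Z_i$ and supporting lines $s_ix-u_i$ with

$$\mu_i=s_ix_i-u_i/2-\delta_i,\qquad\delta_i\in\{0,\Delta/2\},\qquad\sum_{i\le m}\delta_i\ge m\Delta/4 .$$

In particular, $|\mu_i|\le1$. We can thus choose $y\in[0,1]$ with $\sum_{i\le m}\mu_i+m(1-2y)=0$. Set $x_n=y/2$. For each piece $f$ assigned to $x_n$, give its two disaggregated variables the values $f(y)/2$ and $f(0)/2$. These values satisfy the constraints of variable $n$, and both coupling inequalities hold with equality. Hence $(x,(1/2,1/2))\in\mathcal R$.

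The second disjunct is $\{0\}$, and $\mathcal H(\varepsilon)$ does not relax it. So $\mathcal R\subseteq\mathcal H(\varepsilon)$ implies $2x\in\mathcal X$ and $g_1(2x)\le\varepsilon V_1\le\varepsilon m$. On the other hand,

$$g_1(2x)\ge\sum_{i\le m}(2s_ix_i-u_i)-2\sum_{i\le m}\mu_i=2\sum_{i\le m}\delta_i\ge m\Delta/2 .$$

Therefore $\varepsilon\ge\Delta/2$. ∎

*Remark 2.* Any $P$-split formulation of (ex-1) with $O(P)$ linking constraints has size $O(P)$. Part 1 therefore shows that the exponent 4 in Theorem 1 cannot be increased.

Over a box, the formulations of Theorem 1 with $P\ge2n$ become variable-wise once the constraints inherited from levels below $n$ are deleted. The error bounds do not use those constraints. Hence, for $P\ge2n$, the best worst-case error of variable-wise formulations with $O(|\mathcal C|P)$ linking constraints lies between

$$\Omega\!\left(\frac{(n/P)^4}{\log^8(P/n)}\right)\qquad\text{and}\qquad O\big((n/P)^4\big).$$

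For quadratic constraints and small $\varepsilon$, these formulations need $P=\Theta(n\log(1/\varepsilon))$ in the worst case.

## 6 Computational considerations

The earlier stages in Theorem 1 serve only to make the relaxations nested. For a prescribed accuracy, one scheme per univariate term is enough. This gives $P=O(n\varepsilon^{-1/4})$ in general, and $P=O(n\log(1/\varepsilon))$ for quadratic constraints, such as those in the clustering and P_ball problems of [10].

At levels $P\ge2n$, the formulations have more variables than the extended convex hull formulation. Their benefit is a guaranteed approximation of the hull with a linear disjunction and no perspective functions.

Our size measure counts variables and constraints. The constraints (9) are dense, so the scheme of Lemma 3 may have on the order of $K^2$ nonzero coefficients. We have not optimized the constants or run numerical experiments, and we make no claim about solution times.

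## 7 Conclusions

Allowing several convex pieces per variable extends the $P$-split hierarchy from big-M to the convex hull for every convex separable disjunction over a compact convex domain. Over a polytope the relative error is $O((n/P)^4)$, and it is exponentially small in $P/n$ for quadratic constraints. No separable formulation has a better exponent in general, and for strictly convex disjuncts an ideal separable formulation exists only for translates.

Two questions remain open. The upper and lower bounds for general convex functions differ by a polylogarithmic factor. In addition, we have shown the dependence on $n$ to be optimal only for variable-wise formulations, so linking different variables might reduce it.
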